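# Maximin Robust Sequential Design Has a Myopic Solution

Claude

*Autonomous unpublished manuscript*

## Abstract

We solve the sequential form of maximin robust Bayesian experimental design in the limit of many adaptive experiments, each with a fixed Kullback–Leibler misspecification budget. In every dominated model, the optimal robust information gain converges to a minimum over a single belief. The limit is attained without planning: at step $t$, raise the likelihood to the power $c/(c+t)$ and maximize the one-step Sibson information, where $c$ is the multiplier of the budget. The solution extends to general decision problems, and to misspecification of the likelihood alone, where the value is a rate–distortion function. With bounded likelihood ratios, the same policy is within a constant factor of the best adaptive policy at every horizon and every order $\alpha<1$. Keeping the power constant guarantees exactly the fraction $1-1/e$ of the limit. If $c$ is only known to lie in $[1,C]$, the best possible fraction is $\Theta(\log\log C/\log C)$.

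## 1 Introduction

Bayesian experimental design ranks experiments by the information they are expected to provide (Lindley, 1956). When experiments are run in sequence, each design can depend on earlier outcomes, and the optimal policy solves a dynamic program over beliefs. This program is rarely tractable. Practitioners either optimize one step at a time, which can be arbitrarily suboptimal, or train networks to look ahead (Foster et al., 2021).

Both approaches rely on a model that is usually wrong. Abdulsamad et al. (2026) account for this with a game in which nature perturbs the model within a Kullback–Leibler ball. For a single experiment, they show that the robust objective is Sibson's $\alpha$-mutual information and that the robust belief is the $\alpha$-tilted posterior. They leave open how to design a sequence of experiments, and how to calibrate $\alpha$ as data accumulate. Kerrigan et al. (2026) have since trained robust sequential policies numerically. To our knowledge, neither the value of the sequential game nor an explicit optimal policy was known.

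We show that the adversary makes the sequential problem easier. When misspecification persists across experiments, the optimal robust information gain converges to

$$V(c)=\min_{\mu}\Big\{D(\mu\|p)+c\,\sup_{\xi}U(\mu,\xi)\Big\}.$$

Here $p$ is the prior, and $U(\mu,\xi)$ is nature's cost of making one experiment $\xi$ uninformative under the belief $\mu$. A myopic policy attains this value without knowing the horizon. We need no smoothness, identifiability or submodularity, and the parameter may be infinite-dimensional.

Section 2 sets up the game, and Section 3 solves it. Section 4 gives finite-horizon guarantees, and Section 5 treats calibration. Section 6 covers related work, Section 7 works through examples, and Section 8 discusses limitations. The proofs are in the appendix.

## 2 Background

The parameter space $\Theta$ is Polish and carries a prior $p$. The design and outcome spaces $\Xi$ and $\mathcal X$ are standard Borel. The likelihood $p(x\mid\theta,\xi)$ is a jointly measurable density with respect to a $\sigma$-finite measure $dx$. We write $D$ for the Kullback–Leibler divergence.

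**Adaptive Policies.** A deterministic policy $\pi$ chooses $\xi_t$ from the history $h_{t-1}=(x_1,\dots,x_{t-1})$. It induces the likelihood $L_t(\theta)=\prod_{k\le t}p(x_k\mid\theta,\xi_k)$ and a nominal law $P_\pi$ of $(\theta,h_n)$. A stochastic policy is a deterministic policy indexed by a random seed, with payoffs and budgets averaged over the seed. Suprema over $\pi$ include stochastic policies.

**Robust Expected Information Gain.** Let $\alpha\in(0,1)$ and $\beta=\alpha/(1-\alpha)$. Sibson's information between $\theta$ and $h_n$ is

$$I_\alpha(\pi,n)=-\beta\log\int\big(\mathbb E_p[L_n^\alpha]\big)^{1/\alpha}dh_n.\tag{1}$$

Proposition 1 of Abdulsamad et al. (2026), applied to the whole history, identifies it with a penalized worst case:

$$I_\alpha(\pi,n)=\inf_q\big\{D(q\,\|\,p\otimes q_h)+\beta D(q\|P_\pi)\big\}.\tag{2}$$

Here $q$ is any law of $(\theta,h_n)$, and $q_h$ is the marginal of $h_n$.

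If each experiment has budget $r$, then $n$ experiments have budget $nr$. A multiplier $c>0$ on the budget per experiment corresponds to $\beta=c/n$. We therefore set

$$\alpha_t=\frac{c}{c+t},\qquad s_t=\frac1{\alpha_t}=1+\frac tc.$$

**Definition 1 (One-step information measures).** For a belief $\mu$, a design $\xi$ and $s\ge1$, let

$$\Gamma_s(\mu,\xi)=-\log\int\big(\mathbb E_\mu[p(x\mid\theta,\xi)^{1/s}]\big)^s dx,\qquad U(\mu,\xi)=-\log\int e^{\mathbb E_\mu\log p(x\mid\theta,\xi)}dx.\tag{3}$$

Write $\Gamma^\star_s(\mu)$ and $U^\star(\mu)$ for their suprema over $\xi$.

The quantity $\Gamma_s$ is Gallager's (1965) function. It equals $s-1$ times the one-step Sibson information of order $1/s$. The quantity $U$ is the umlaut information of Girardi et al. (2025). By the Gibbs variational principle,

$$U(\mu,\xi)=\min_Q\ \mathbb E_\mu D\big(Q\,\|\,p(\cdot\mid\theta,\xi)\big).\tag{4}$$

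When $U$ is finite, the minimizer is $Q_{\mu,\xi}(x)\propto e^{\mathbb E_\mu\log p(x\mid\theta,\xi)}$.

## 3 Robust Sequential Design

**Nature's Strategy.** Nature can draw $\theta$ from a belief $\mu$ and then answer each design $\xi$ with a draw from $Q_{\mu,\xi}$, ignoring $\theta$. Call the resulting law $q^\mu$.

**Lemma 1 (Upper bound).** *Suppose $D(\mu\|p)$ and $U^\star(\mu)$ are finite. For every policy and every $\alpha\in(0,1)$,*

$$D(q^\mu\|P_\pi)=D(\mu\|p)+\mathbb E_{q^\mu}\sum_{t=1}^nU(\mu,\xi_t)\le D(\mu\|p)+nU^\star(\mu),\tag{5}$$

$$I_\alpha(\pi,n)\le D(\mu\|p)+\beta D(q^\mu\|P_\pi)\le(1+\beta)D(\mu\|p)+\beta n\,U^\star(\mu).\tag{6}$$

This strategy neither plans nor reacts to the policy. We will see that nature cannot do better in the limit.

**The Experimenter's Strategy.** The experimenter re-tempers the entire likelihood at every step.

**Definition 2 (Coarsened myopic policy).** The policy $\pi^c$ chooses

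$$\mu_t(d\theta)\propto L_{t-1}(\theta)^{\alpha_t}\,p(d\theta),\qquad \xi_t\in\arg\max_\xi\Gamma_{s_t}(\mu_t,\xi).\tag{7}$$

We take maxima over designs to be attained by a measurable rule, as they are when $\Xi$ is finite. Appendix B.3 shows that near-maximizers suffice for the limits in Theorems 1 and 2.

**Lemma 2 (One-step certificate).** *Let $\mu_t$ be as in (7). Suppose a deterministic policy satisfies $D(\mu_t\|p)+c\,\Gamma_{s_t}(\mu_t,\xi_t)\ge v_t$ on every history, for constants $v_t$. Then $I_{\alpha_n}(\pi,n)\ge\frac1n\sum_{t=1}^nv_t$.*

The proof tracks the integral in (1) while its order changes. Raising $s$ by $1/c$ lowers the logarithm of the integral by a term $D(\mu_t\|p)/c$, and the next observation lowers it by $\Gamma_{s_t}(\mu_t,\xi_t)$. These match the two terms of (6).

**Theorem 1 (Solution of the sequential game).** *For $c>0$, define*

$$V_s(c)=\min_\mu\big\{D(\mu\|p)+c\,\Gamma_s^\star(\mu)\big\},\qquad V(c)=\min_\mu\big\{D(\mu\|p)+c\,U^\star(\mu)\big\}.\tag{8}$$

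*In every model and at every horizon,*

$$\frac1n\sum_{t=1}^nV_{s_t}(c)\ \le\ I_{\alpha_n}(\pi^c,n)\ \le\ \sup_\pi I_{\alpha_n}(\pi,n)\ \le\ \Big(1+\frac cn\Big)V(c).\tag{9}$$

*Moreover, $V_s(c)\uparrow V(c)$ as $s\to\infty$. Hence both $I_{\alpha_n}(\pi^c,n)$ and the adaptive optimum converge to $V(c)\in[0,\infty]$.*

**General Utilities and Trusted Priors.** We now return to the constrained game and allow other objectives. After $n$ experiments, a decision rule $\psi$ selects an action $a$ with score $S(a,\theta)$. The rule may randomize, and nature does not see that randomization. Let $G(\mu)=\sup_a\mathbb E_\mu S(a,\theta)$. We consider two cases.

1. *Logarithmic score.* Actions are beliefs and $S(a,\theta)=\log\frac{da}{dp}(\theta)$, so that $G(\mu)=D(\mu\|p)$. The model is arbitrary.
2. *Bounded score.* The score is bounded and Assumption 1 of Appendix B.4 holds. This covers every model with finite $\Theta$. It also covers Gaussian and logistic regression on a compact $\Theta$ with a prior of full support, when the regression functions and scores are equicontinuous in $\theta$.

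Let $q$ range over the laws with $D(q\|P_\pi)\le nr$, and define

$$\underline W_n(r)=\sup_{\pi,\psi}\inf_q\mathbb E_qS(\psi(h_n),\theta),\qquad\overline W_n(r)=\sup_\pi\inf_q\sup_\psi\mathbb E_qS(\psi(h_n),\theta).$$

The second order of play, in which the decision rule may depend on $q$, is that of Abdulsamad et al. (2026). Kerrigan et al. (2026) argue for the first. We call the prior *trusted* if $q$ must also have $\theta$-marginal $p$.

**Theorem 2 (Value under a budget per experiment).** *In either case, define*

$$R(r)=\inf\big\{\mathbb E\,G(\mu):\ \mathbb E\,U^\star(\mu)\le r\big\},\tag{10}$$

*where the infimum is over random beliefs $\mu$ with $\mathbb E D(\mu\|p)<\infty$. If the prior is trusted, add the constraint $\mathbb E\mu=p$. Let $r_0=\inf\{r:R(r)<\infty\}$. For every $r>0$ with $r\ne r_0$,*

$$\lim_{n\to\infty}\underline W_n(r)=\lim_{n\to\infty}\overline W_n(r)=R(r).$$

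*In the bounded case, $r_0=0$.*

For the logarithmic score and a trusted prior, the payoff in $\overline W_n$ is Shannon's mutual information under the true law. Formula (10) then becomes a rate–distortion function,

$$R(r)=\inf\big\{I(\theta;Z):\ \theta\sim p,\ \ \mathbb E\,U^\star(P_{\theta\mid Z})\le r\big\}.$$

This is how much an unlimited number of adaptive experiments can be guaranteed to reveal when the likelihood is wrong by $r$ nats per observation.

The policies behind Theorem 2 are myopic too. For the logarithmic score they are the policies $\pi^c$, run from a reweighted prior if the prior is trusted. For a bounded score they maximize one-step Sibson information under a belief that is tilted toward parameters on which the current decision performs poorly; see (16).

## 4 Finite-Horizon Guarantees

Theorem 1 is exact as the order tends to zero. With bounded likelihood ratios, there is also a guarantee at every fixed order.

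**Proposition 1 (Approximation at every order).** *Suppose $p(x\mid\theta,\xi)\le e^Bp(x\mid\theta',\xi)$ for all $x,\theta,\theta',\xi$. Fix $\alpha\in(0,1)$ and $n\ge1$, and set $c=\beta n$ and $b=(1+B)\beta$. Then*

$$I_\alpha(\pi^c,n)\ \ge\ \big(1-b\log(1+1/b)\big)\,\sup_\pi I_\alpha(\pi,n).$$

*The same holds if $\xi_t$ maximizes $U(\mu_t,\xi)$ instead of $\Gamma_{s_t}(\mu_t,\xi)$.*

The factor is positive for every $\alpha<1$ and tends to one as $\alpha\to0$. It does not depend on the horizon, the prior, or the sizes of $\Theta$ and $\Xi$. Section 7 shows that myopic design has no such guarantee at $\alpha=1$.

The direct way to iterate the single-experiment method is to keep its order fixed. Let $\hat\pi_n$ be the policy (7) with $(\alpha_n,s_n)$ in place of $(\alpha_t,s_t)$ at every step.

**Proposition 2 (Cost of a constant order).** *In every model, $I_{\alpha_n}(\hat\pi_n,n)\ge(1-1/e)V_{s_n}(c)$, and hence $\liminf_nI_{\alpha_n}(\hat\pi_n,n)\ge(1-1/e)V(c)$. For every $\varepsilon>0$, there are a finite model and a $c$ with $0<V(c)<\infty$ and*

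$$\limsup_nI_{\alpha_n}(\hat\pi_n,n)\le(1-1/e+\varepsilon)V(c).$$

## 5 Calibrating the Misspecification Order

Theorem 1 prescribes how the order should change with the sample size once $c$ is given. The proof of Theorem 2 relates $c$ to the radius: $-c$ is a slope of $R$ at $r$. One might hope that an adaptive policy could dispense with $c$ and be optimal at all levels of misspecification together. This is impossible, although the loss grows slowly with the range of levels.

**Proposition 3 (Cost of an unspecified level).** *Let $k\ge3$ be an integer.*

*(a) In every model, one policy $\pi$ satisfies $\liminf_nI_{c/(c+n)}(\pi,n)\ge V(c)/k$ for all $c\in[1,k^k]$.*

*(b) There is a finite model in which, for every $n\ge10k^{2k}$ and every policy $\pi$, some $c\in[1,k^{2k}]$ has $V(c)>0$ and $I_{c/(c+n)}(\pi,n)\le5V(c)/k$.*

Thus the largest fraction of $V(c)$ that can be guaranteed in every model, for all $c\in[1,C]$ at once, is $\Theta(\log\log C/\log C)$.

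## 6 Related Work

The closest works are Abdulsamad et al. (2026), whose game we extend, and Kerrigan et al. (2026). The former, like Go and Isaac (2022), treat non-adaptive designs. The latter train neural design and action policies against a class of alternative models, and show that the order of play can matter for general classes. Theorem 2 evaluates both orders for the Kullback–Leibler ball and gives explicit asymptotically optimal policies.

Earlier guarantees for greedy adaptive design need additional structure or additional experiments. Golovin and Krause (2011) assume adaptive submodularity, which information gain lacks in general. The bound of Chen et al. (2015) for Shannon information degrades with $\log|\Theta|$ and with a separability parameter. Price and Zhou (2023) compete with the best agnostic active learner up to a logarithmic factor in the number of queries. For the robust objective, we obtain the exact limiting value with the same number of experiments.

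The power $c/(c+t)$ is due to Miller and Dunson (2019), who derive it as an approximation to coarsened inference. Li and Luo (2026) study tempered posteriors in Bayesian optimization. Girardi et al. (2025) identify the umlaut information of a channel as the zero-rate limit of the sphere-packing exponent.

Our proofs borrow several ideas. Gallager-type analyses of feedback schemes appear in Nakiboğlu and Zheng (2009). The optimality of a stationary adversary parallels Blackwell (1956), and a regularizer with growing weight is familiar from dual averaging (Nesterov, 2009). The constraint $\mathbb E\mu=p$ is the splitting of beliefs used by Kamenica and Gentzkow (2011). The recursion that yields $1-1/e$ is that of Nemhauser et al. (1978).

## 7 Analytical Evaluation

Three examples illustrate the results. Their calculations are in Appendix C.

**Nonlinear Regression.** Let $x\sim\mathrm N(f(\theta,\xi),1)$ with $f$ bounded. Then $U(\mu,\xi)=\frac12\operatorname{Var}_\mu f(\theta,\xi)$. Choosing the design of largest variance under $\mu_t$ attains $V(c)-O(\log n/n)$. In this model, the asymptotically optimal policy requires no nested expectation.

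**Noisy Threshold Search.** Let $\theta$ be uniform on $[0,1]$, and let $x$ be $\mathbf 1\{\theta\le\xi\}$ flipped with probability $\varepsilon\in(0,1/2)$. Set $u_\varepsilon=-\log\big(2\sqrt{\varepsilon(1-\varepsilon)}\big)$. Then $V(c)=cu_\varepsilon$, whereas non-adaptive designs attain at most $\log\lceil c\rceil+u_\varepsilon$ in the limit. So adaptivity can improve the value exponentially, even though planning adds nothing.

**The Well-Specified Case.** There are models with $B=\log3$ in which myopic maximization of Shannon information earns only an $O(n^{-1/2})$ fraction of the adaptive optimum. The guarantee of Proposition 1 therefore depends on robustness.

## 8 Discussion

We determined the limiting value of robust sequential design under a Kullback–Leibler budget per experiment, and showed that myopic policies attain it. The experimenter needs to observe outcomes and re-temper the posterior, but does not need to look ahead.

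The results have limitations. Exact optimality is asymptotic, and at a fixed order we prove only a constant factor. Theorem 2 does not cover $r=r_0$, and it gives no growth rate when $R(r)$ is infinite. The policies still require tempered inference and a one-step design optimization. Finally, the Kullback–Leibler ball is a large ambiguity set, and planning may remain valuable against narrower forms of misspecification.

## A Organization of the Appendix

- Appendix B proves the lemmas, theorems and propositions in order.
- Appendix C contains the calculations for Section 7.

## B Proofs

We repeatedly use the Donsker–Varadhan inequality

$$\mathbb E_qf\le D(q\|P)+\log\mathbb E_Pe^f.\tag{11}$$

For a deterministic policy, write $M_s(h_t)=(\mathbb E_pL_t^{1/s})^s$. This is nonincreasing in $s$, and $\int M_1\,dh_t=1$. Histories with $M_1=\infty$ form a null set, and those with $M_1=0$ contribute nothing, so we ignore both.

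If $\mu\propto L_{t-1}^{1/s}\,p$, then $M_s(h_t)=M_s(h_{t-1})\big(\mathbb E_\mu[p(x_t\mid\theta,\xi_t)^{1/s}]\big)^s$. Hence

$$\int M_s(h_t)\,dx_t=M_s(h_{t-1})\,e^{-\Gamma_s(\mu,\xi_t)}.\tag{12}$$

### B.1 Proof of Lemma 1

We first show that reporting the tilted posterior secures the value (1) without knowledge of $q$.

**Lemma 3 (Committed report).** *Let $\psi(h_n)\propto L_n^\alpha\,p$. For every $q$ with $D(q\|P_\pi)<\infty$,*

$$\mathbb E_q\log\frac{d\psi}{dp}+\beta D(q\|P_\pi)\ge I_\alpha(\pi,n).$$

*Proof.* Write $M=M_{1/\alpha}(h_n)$, so that $d\psi/dp=(L_n/M)^\alpha$. Since $\alpha/\beta=1-\alpha$,

$$\mathbb E_{P_\pi}\Big(\frac{d\psi}{dp}\Big)^{-1/\beta}=\int M^{1-\alpha}\,\mathbb E_p[L_n^\alpha]\,dh_n=\int M\,dh_n.$$

Apply (11) to $f=-\beta^{-1}\log(d\psi/dp)$. ∎

It suffices to prove Lemma 1 for each seed. The chain rule and (4) give (5). Under $q^\mu$, the parameter has law $\mu$ and is independent of $h_n$. Thus (11) gives $\mathbb E_{q^\mu}\log(d\psi/dp)\le D(\mu\|p)$, and Lemma 3 gives (6). ∎

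### B.2 Proof of Lemma 2

Fix $h_{t-1}$. Put $s=s_t$, $s'=s_{t-1}$ and $f=d\mu_t/dp=(L_{t-1}/M_s(h_{t-1}))^{1/s}$. By Jensen's inequality and $s-s'=1/c$,

$$\frac{M_{s'}(h_{t-1})}{M_s(h_{t-1})}=\big(\mathbb E_pf^{s/s'}\big)^{s'}=\big(\mathbb E_{\mu_t}f^{(s-s')/s'}\big)^{s'}\ge e^{D(\mu_t\|p)/c}.\tag{13}$$

Combining (12), (13) and the hypothesis gives

$$\int M_{s_t}(h_t)\,dx_t\le M_{s_{t-1}}(h_{t-1})\,e^{-D(\mu_t\|p)/c-\Gamma_{s_t}(\mu_t,\xi_t)}\le M_{s_{t-1}}(h_{t-1})\,e^{-v_t/c}.$$

Since $M_{s_0}(h_0)=1$, induction yields $\int M_{s_n}dh_n\le\exp(-\sum_tv_t/c)$. Applying $-(c/n)\log$ to both sides proves the claim. ∎

### B.3 Proof of Theorem 1

The policy $\pi^c$ satisfies the hypothesis of Lemma 2 with $v_t=V_{s_t}(c)$. Together with Lemma 1 at $\beta=c/n$, this proves (9).

It remains to show that the minima in (8) are attained and that $V_s\uparrow V$. Beliefs carry the topology of weak convergence.

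**Lemma 4 (Continuity).** *The set $K_a=\{\mu:D(\mu\|p)\le a\}$ is compact, and $\Gamma_s(\cdot,\xi)$ is continuous on it. For every $\mu$, $\Gamma^\star_s(\mu)\uparrow U^\star(\mu)$ as $s\to\infty$.*

*Proof.* The densities of the beliefs in $K_a$ form a convex, closed and uniformly integrable subset of $L^1(p)$. By the Dunford–Pettis theorem, this set is compact in the weak topology of $L^1(p)$. On $K_a$, that topology therefore agrees with the coarser Hausdorff topology of weak convergence.

Let $\phi(\theta)=p(\cdot\mid\theta,\xi)^{1/s}$. This is a unit vector in the separable space $L^s(dx)$, and

$$\Gamma_s(\mu,\xi)=-s\log\|\mathbb E_\mu\phi\|_s.$$

Choose simple functions $\phi_j$ with values in the unit ball and $\mathbb E_p\|\phi-\phi_j\|_s\to0$. Each map $\mu\mapsto\mathbb E_\mu\phi_j$ is norm-continuous on $K_a$. Uniform integrability gives $\sup_{\mu\in K_a}\mathbb E_\mu\|\phi-\phi_j\|_s\to0$. Hence $\mu\mapsto\mathbb E_\mu\phi$ is norm-continuous. It never vanishes, so $\Gamma_s(\cdot,\xi)$ is continuous.

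Finally, as $s\to\infty$, the power mean in (3) decreases to the geometric mean for almost every $x$. It is dominated by the density $\mathbb E_\mu p(x\mid\theta,\xi)$. Thus $\Gamma_s(\mu,\xi)\uparrow U(\mu,\xi)$, and the suprema over $s$ and $\xi$ commute. ∎

By Lemma 4, $\Gamma_s^\star$ is lower semicontinuous on each $K_a$. So the functions $F_s=D(\cdot\|p)+c\Gamma^\star_s$ have compact sublevel sets. They increase to $F=D(\cdot\|p)+cU^\star$, which has the same property. In particular, the minima in (8) are attained.

Let $a>\sup_sV_s(c)$ be finite. The sets $\{F_s\le a\}$ are nonempty, compact and nested, so they share a point, and $F\le a$ at that point. Therefore $V(c)\le\sup_sV_s(c)$. The reverse inequality follows from $F_s\le F$. ∎

**Near-maximizers.** The likelihoods $p(\cdot\mid\cdot,\xi)$ lie in the separable space $L^1(p\otimes dx)$. Choose a countable set $\Xi_0$ whose likelihoods are dense among them. Since $|y^{1/s}-z^{1/s}|^s\le|y-z|$, replacing $\xi$ by $\xi'$ moves $\mathbb E_\mu\phi$ by at most

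$$\mathbb E_\mu\|p(\cdot\mid\theta,\xi)-p(\cdot\mid\theta,\xi')\|_1^{1/s}.$$

By bounded convergence, $\Gamma^\star_s(\mu)$ is therefore a supremum over $\Xi_0$ whenever $\mu\ll p$.

Let $\xi_t$ be the first element of $\Xi_0$ with $\Gamma_{s_t}(\mu_t,\xi_t)\ge\min\{\Gamma^\star_{s_t}(\mu_t)-1/t,\ t\}$. This rule is measurable. Lemma 2 applies with $v_t=\min\{V_{s_t}(c)-c/t,\ ct\}$, which still tends to $V(c)$. The same modification works in Step 4 below.

### B.4 Proof of Theorem 2

The following assumption is used only for bounded scores. We write $D_\gamma$ for the Rényi divergence of order $\gamma$.

**Assumption 1 (Finite approximation).** For every $\eta>0$, there is a finite measurable partition of $\Theta$ into cells of positive prior mass such that, for $\theta,\theta'$ in the same cell and all $a,\xi$,

$$|S(a,\theta)-S(a,\theta')|\le\eta,\qquad D_{1+1/\eta}\big(p(\cdot\mid\theta,\xi)\,\|\,p(\cdot\mid\theta',\xi)\big)\le\eta.$$

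Mixing random beliefs shows that $R$ is convex. It is also nonincreasing and bounded below, so it is continuous on $(r_0,\infty)$. Since $\underline W_n\le\overline W_n$, we bound $\overline W_n$ from above and $\underline W_n$ from below.

**Step 1: Upper bound.** There is nothing to prove if $r<r_0$. Otherwise, let $r_0<r'<r$ and take a random belief $\mu$ that is feasible for $R(r')$. Nature draws $\mu$ and plays $q^\mu$. If $\mathbb E\mu=p$, this preserves the prior.

By convexity and (5), the divergence from $P_\pi$ is at most $\mathbb ED(\mu\|p)+nr'$. For large $n$ this is at most $nr$, whatever the policy. Given $\mu$, the history is independent of $\theta$, so no decision rule earns more than $\mathbb EG(\mu)$. Hence $\limsup_n\overline W_n(r)\le R(r')$. Now let $r'\uparrow r$.

**Step 2: Reduction to a penalized bound.** In Steps 2–4, either the score is logarithmic, or it is bounded and $\Theta$ is finite with $p>0$. Fix $c>0$ and let $F=G+cU^\star$. By Lemma 4, $F$ has compact sublevel sets, and it is bounded below.

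Let $g$ be bounded and continuous, with $g=0$ if the prior is not trusted. Steps 3 and 4 construct a policy $\pi$ and decision rules $\psi_n$ such that

$$\liminf_n\ \inf_q\Big\{\mathbb E_qS(\psi_n,\theta)+\frac cnD(q\|P_\pi)\Big\}\ge\inf_\mu\big\{F(\mu)-\mathbb E_\mu g+\mathbb E_pg\big\}.\tag{14}$$

Here $q$ ranges over laws of finite divergence, with $\theta$-marginal $p$ if the prior is trusted.

Let $T(c)$ be the infimum of $\mathbb EF(\mu)$ over random beliefs, subject to $\mathbb E\mu=p$ if the prior is trusted. We claim that (14) implies

$$\liminf_n\underline W_n(r)\ge T(c)-cr.\tag{15}$$

This is immediate if the prior is not trusted. Otherwise, consider the convex function $F^\sharp(\nu)=\inf\{\mathbb EF(\mu):\mathbb E\mu=\nu\}$. The laws of $\mu$ with $\mathbb EF(\mu)\le a$ form a closed set, which is tight by Markov's inequality and hence compact. The barycenter map is continuous, so $F^\sharp$ has compact sublevel sets. The Fenchel–Moreau theorem and $F^\sharp\le F$ give

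$$T(c)=F^\sharp(p)\le\sup_g\inf_\mu\big\{F(\mu)-\mathbb E_\mu g+\mathbb E_pg\big\},$$

which proves (15).

If $r>r_0$, let $-c_0\le0$ be a subgradient of $R$ at $r$. A random belief with $\mathbb EF(\mu)<\infty$ and $\mathbb EU^\star(\mu)=y$ satisfies $\mathbb EG(\mu)\ge R(y)\ge R(r)-c_0(y-r)$. Hence $T(c)\ge R(r)+c_0r$ for every $c>c_0$. Letting $c\downarrow c_0$ in (15) gives $\liminf_n\underline W_n(r)\ge R(r)$.

If $0<r<r_0$, the score must be logarithmic, because point masses give $r_0=0$ for finite $\Theta$. Then $G\ge0$ and $T(c)\ge cr_0$. Letting $c\to\infty$ in (15) gives $\underline W_n(r)\to\infty=R(r)$.

**Step 3: Proof of (14) for the logarithmic score.** Run $\pi^c$ with the prior $p_g\propto e^gp$, and report the corresponding $\alpha_n$-tilted posterior. Let $d=D(p\|p_g)$.

For every admissible $q$, replacing $p$ by $p_g$ increases the expected score by $d$. It also increases the divergence from the nominal law by $d$. By Lemma 3 and Theorem 1 for the prior $p_g$, the left side of (14) is at least

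$$\min_\mu\big\{D(\mu\|p_g)+cU^\star(\mu)\big\}-d.$$

This equals the right side of (14), since $D(\mu\|p_g)-d=D(\mu\|p)-\mathbb E_\mu g+\mathbb E_pg$.

**Step 4: Proof of (14) for finite $\Theta$.** Replacing $S$ by $S-g+\mathbb E_pg$ does not change $\mathbb E_qS$ for admissible $q$, so we may take $g=0$.

Let $\mathcal C\subset\mathbb R^\Theta$ be the closed convex hull of the vectors $S(a,\cdot)$. It is compact, and $G(\mu)=\max_{u\in\mathcal C}\mathbb E_\mu u$. Put $\sigma_t=1+\sqrt t$ and

$$N_t(L)=\min_{u\in\mathcal C}\Big(\mathbb E_p\big[(Le^{-tu/c})^{1/\sigma_t}\big]\Big)^{\sigma_t}.$$

We always take the minimizer of least norm. At step $t$, let $u_t$ be the minimizer for $N_t(L_{t-1})$, and choose

$$\mu_t\propto\big(L_{t-1}e^{-tu_t/c}\big)^{1/\sigma_t}p,\qquad\xi_t\in\arg\max_\xi\Gamma_{\sigma_t}(\mu_t,\xi).\tag{16}$$

First-order optimality of $u_t$ gives $\mathbb E_{\mu_t}u\le\mathbb E_{\mu_t}u_t$ for all $u\in\mathcal C$. So $\mathbb E_{\mu_t}u_t=G(\mu_t)$, and

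$$\log N_t(L_{t-1})=\mathbb E_{\mu_t}\log L_{t-1}-\frac tcG(\mu_t)-\sigma_tD(\mu_t\|p).$$

Applying (11) for each $u\in\mathcal C$ gives

$$\log N_{t-1}(L_{t-1})\ge\mathbb E_{\mu_t}\log L_{t-1}-\frac{t-1}cG(\mu_t)-\sigma_{t-1}D(\mu_t\|p).$$

Thus $N_t(L_{t-1})\le N_{t-1}(L_{t-1})e^{-G(\mu_t)/c}$. Using $u_t$ as a candidate in $N_t(L_t)$, we obtain

$$\int N_t(L_t)\,dx_t\le N_t(L_{t-1})\,e^{-\Gamma^\star_{\sigma_t}(\mu_t)}\le N_{t-1}(L_{t-1})\,e^{-v_t/c},$$

where $v_t=\min_\mu\{G(\mu)+c\Gamma^\star_{\sigma_t}(\mu)\}$. Since $N_0(L_0)=1$, it follows that $\int N_n(L_n)\,dh_n\le\exp(-\sum_tv_t/c)$.

Let $u^*$ be the minimizer for $N_n(L_n)$, and let $p_{\min}=\min_\theta p(\theta)$. For every $\theta$,

$$p_{\min}^{\sigma_n}\,L_n(\theta)\,e^{-nu^*(\theta)/c}\le N_n(L_n).$$

Hence $\mathbb E_{P_\pi}e^{-nu^*/c}\le p_{\min}^{-\sigma_n}\exp(-\sum_tv_t/c)$. By (11),

$$\mathbb E_qu^*+\frac cnD(q\|P_\pi)\ge\frac1n\sum_{t=1}^nv_t-\frac{c\,\sigma_n}n\log\frac1{p_{\min}}.$$

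The last term tends to zero. The nested compact set argument of Appendix B.3 gives $v_t\uparrow\min F$. Finally, finitely many randomized actions approximate every vector of $\mathcal C$ within $1/n$. Let $\psi_n$ be the first one that approximates $u^*$. This proves (14).

**Step 5: Bounded scores on general $\Theta$.** Fix $\eta>0$ and a partition from Assumption 1. Pick a representative in each cell and give it the mass of the cell. We mark the quantities of this finite model with a tilde, and write $\varphi(r)=(1+\eta)r+\eta$.

Applying (11) to $\eta^{-1}\log(dP/dP')$ gives

$$D(Q\|P')\le(1+\eta)D(Q\|P)+D_{1+1/\eta}(P\|P').\tag{17}$$

Successive conditioning shows that, under any policy, the laws of $h_n$ for two parameters in the same cell have Rényi divergence at most $n\eta$. Apply (17) conditionally on $\theta$, and then map $\theta$ to its representative. By data processing, a law with budget $nr$ becomes a law with budget $n\varphi(r)$ in the finite model. A trusted prior is preserved, and scores change by at most $\eta$. Steps 2 and 4 therefore give

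$$\liminf_n\underline W_n(r)\ge\tilde R(\varphi(r))-\eta.$$

Conversely, turn a belief $\tilde\mu$ of the finite model into a belief $\mu$ by spreading each mass over its cell in proportion to $p$. Then $D(\mu\|p)$ is uniformly bounded, the barycenter constraint is preserved, and $G(\mu)\le\tilde G(\tilde\mu)+\eta$. By (4) and (17), $U^\star(\mu)\le\varphi(U^\star(\tilde\mu))$. So

$$R(\varphi(y))\le\tilde R(y)+\eta\qquad\text{for all }y\ge0.$$

Taking $y=0$ shows that $R(\eta)<\infty$ for every $\eta$, so $r_0=0$. Taking $y=\varphi(r)$ gives $\liminf_n\underline W_n(r)\ge R(\varphi(\varphi(r)))-2\eta$. Let $\eta\to0$ and use the continuity of $R$. ∎

### B.5 Proof of Proposition 1

**Lemma 5 (Comparison of one-step measures).** *Under the likelihood ratio bound, $\Gamma_s(\mu,\xi)\ge\frac{s-1}{s+B}\,U(\mu,\xi)$ for all $s\ge1$.*

*Proof.* Fix an outcome $x$ with positive likelihood. Define

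$$Y=\log p(x\mid\theta,\xi)-\mathbb E_\mu\log p(x\mid\theta,\xi),\qquad k_x(a)=\frac1a\log\mathbb E_\mu e^{aY}.$$

By (3),

$$e^{U-\Gamma_s}=\mathbb E_{x\sim Q_{\mu,\xi}}\,e^{k_x(1/s)}.\tag{18}$$

Let $z=aY-ak_x(a)$. Then $\mathbb E_\mu e^z=1$ and $z\ge-aB$, and

$$a\,k_x(a)=\mathbb E_\mu[e^z-1-z],\qquad a^2k_x'(a)=\mathbb E_\mu[ze^z-e^z+1].$$

Every real $z$ satisfies

$$e^z-1-z\le\big(1+\max\{-z,0\}\big)(ze^z-e^z+1).$$

For $z\ge0$, this follows by comparing power series. For $z=-y<0$, it is equivalent to $1+y+y^2/2\le e^y$.

Hence $k_x(a)\le a(1+aB)k_x'(a)$, which says that $(B+1/a)k_x(a)$ is nondecreasing. Therefore $k_x(1/s)\le\gamma k_x(1)$ with $\gamma=(1+B)/(s+B)\le1$.

Since $\Gamma_1=0$, equation (18) at $s=1$ gives $\mathbb Ee^{k_x(1)}=e^U$. Jensen's inequality in (18) now gives $U-\Gamma_s\le\gamma U$. ∎

Let $\kappa_t=(s_t-1)/(s_t+B)=t/(t+bn)$. By Lemma 5, both design rules satisfy $\Gamma_{s_t}(\mu_t,\xi_t)\ge\kappa_tU^\star(\mu_t)$. Also, $\kappa_t\le1/(1+\beta)$ for $t\le n$. By (6),

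$$D(\mu_t\|p)+c\,\Gamma_{s_t}(\mu_t,\xi_t)\ge\kappa_t\big[(1+\beta)D(\mu_t\|p)+cU^\star(\mu_t)\big]\ge\kappa_t\sup_\pi I_\alpha(\pi,n).$$

Apply Lemma 2, and use $\frac1n\sum_{t=1}^n\kappa_t\ge\int_0^1\frac y{y+b}\,dy=1-b\log(1+1/b)$. ∎

### B.6 Proof of Proposition 2

**Lower bound.** Write $s=s_n$ and $\beta=c/n$. Let $\mu_t\propto L_{t-1}^{1/s}p$ have density $f$. Since $1+1/\beta=s$, Jensen's inequality gives

$$D(\mu_t\|p)\le\beta\log\mathbb E_{\mu_t}f^{1/\beta}=\beta\log\frac{M_1(h_{t-1})}{M_s(h_{t-1})}.$$

The policy satisfies $c\,\Gamma_s(\mu_t,\xi_t)\ge V_s(c)-D(\mu_t\|p)$. By (12),

$$\int M_s(h_t)\,dx_t\le e^{-V_s(c)/c}\,M_s(h_{t-1})^{1-1/n}M_1(h_{t-1})^{1/n}.$$

Put $J_t=-\beta\log\int M_s\,dh_t$. Hölder's inequality gives $J_t\ge V_s(c)/n+(1-1/n)J_{t-1}$. Since $J_0=0$, we obtain $J_n\ge(1-1/e)V_s(c)$.

**Alarm models.** We use one family of examples here and in Appendix B.7. The parameter $\theta$ consists of a level $j$ with prior $p_j$ and an independent uniform label with $N\ge2$ values. Design $\xi$ returns silence with probability $e^{-\lambda(\xi,j)}$, where $0\le\lambda\le2$. Otherwise it returns $\theta$.

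If $\mu$ is not a point mass, only silence has a positive geometric mean in (3), so $U(\mu,\xi)=\mathbb E_\mu\lambda(\xi,j)$. A point mass has $D(\mu\|p)\ge\log N$. By (11), for every $\xi$,

$$V(c)\ge\min\Big\{\log N,\ -\log\sum_jp_je^{-c\lambda(\xi,j)}\Big\}.\tag{19}$$

Let $\xi_t^\circ$ be the designs that a deterministic policy uses along the all-silent history. Keeping only that history and level $j$ in (1) gives

$$I_\alpha(\pi,n)\le(1+\beta)\log\frac1{p_j}+\beta\sum_{t=1}^n\lambda(\xi_t^\circ,j).\tag{20}$$

**Tightness.** Take $m$ large, $c=m^2$ and $N\ge e^c$. Levels $j$ and designs $i$ range over $\{0,\dots,m-1\}$, with

$$p_j\propto e^{-cj/m},\qquad\lambda(i,j)=w_i\Big(1-\frac jm\Big)\mathbf 1\{j\le i\},\qquad w_i=1+\frac{m-i}{m^2}.$$

Using design $m-1$ in (19) gives $V(c)\ge c-\log m$.

Follow $\hat\pi_n$ along the silent history, with $m$ fixed and $n\to\infty$. The label stays uniform, so the outcomes other than silence contribute at most $N^{1-s}$ to the integral defining $\Gamma_s$. Uniformly in $t$ and $i$,

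$$\Gamma_s(\mu_t,i)=w_iA_i+o(1),\qquad A_i=\sum_{j\le i}\mu_t(j)\Big(1-\frac jm\Big).$$

Suppose that a design $i\ge1$ is chosen at step $t$. Comparison with design $m-1$ gives $A_i\ge1/(3m)$ for large $n$. Comparison with design $i-1$ gives $w_iA_i\ge w_{i-1}(A_i-\mu_t(i))-o(1)$. Together, these imply $\mu_t(i)\ge1/(7m^3)$ for large $n$.

Let $J$ be the largest design used. For $j\le J$, let $\tau_j$ be the number of steps before a design $i\ge j$ is first used. Fix $1\le j\le J$ and consider that first use, at step $t=\tau_j+1$. All earlier designs had $\lambda=0$ at level $i$, and the first $\tau_{j-1}$ of them had $\lambda=0$ at level $j-1$. Since $\alpha_n\le c/n$,

$$\frac1{7m^3}\le\frac{\mu_t(i)}{\mu_t(j-1)}\le\exp\Big\{-\frac cm+\frac cn(\tau_j-\tau_{j-1})\Big(1+\frac1m\Big)\frac{m-j+1}m\Big\}.$$

Rearranging gives

$$\frac{\tau_j-\tau_{j-1}}n\ge\frac{\gamma_m}{m-j+1},\qquad\gamma_m=\frac{1-\log(7m^3)/m}{1+1/m}.$$

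Summing over $j$ yields $1\ge\gamma_m\log\frac{m+1}{m+1-J}$, so $J\le(m+1)(1-e^{-1/\gamma_m})$.

For large $m$, level $J+1$ therefore exists, and every design used has $\lambda=0$ there. By (20),

$$\limsup_nI_{\alpha_n}(\hat\pi_n,n)\le\frac cm\Big[(m+1)(1-e^{-1/\gamma_m})+1\Big]+\log m.$$

Divide by $c-\log m$ and let $m\to\infty$. Since $\gamma_m\to1$, the bound tends to $1-1/e$. ∎

### B.7 Proof of Proposition 3

**(a)** Run the policies $\pi^{c_i}$ with $c_i=k^i$, $0\le i<k$, in rotation. Each uses only its own outcomes. Given $c\in[1,k^k]$, choose $i$ with $c_i\le c\le kc_i$. Let $m=\lfloor n/k\rfloor$, $s=1+n/c$ and $s'=1+m/c_i$, so that $s\ge s'$.

Let $L'$ be the likelihood of the first $m$ outcomes of copy $i$. Integrate $M_s(h_n)$ over all other outcomes. By Minkowski's integral inequality, the result is at most $(\mathbb E_pL'^{1/s})^s\le(\mathbb E_pL'^{1/s'})^{s'}$. Hence, by Theorem 1,

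$$I_{1/s}(\pi,n)\ge\frac{cm}{c_in}\,I_{1/s'}(\pi^{c_i},m)\longrightarrow\frac c{kc_i}V(c_i)\ge\frac{V(c)}k.$$

The last inequality holds because $V(c)/c$ is nonincreasing.

**(b)** Take an alarm model with levels $0,\dots,k$, designs $1,\dots,k$ and $\log N\ge k^k$. Set $p_j=e^{-k^j}$ for $j\ge1$, and give level $0$ the remaining mass. Then $\log(1/p_j)\le k^j$ for all $j$. Let

$$\lambda(i,j)=k^{-i}\,\mathbf 1\{j<i\}.$$

For $c=k^{2i}$, using design $i$ in (19) gives $V(c)\ge k^i-\log3\ge0.63\,k^i$.

Given any policy, some design $i$ is used at most $n/k$ times along the silent history, on average over the seed. Take $c=k^{2i}$, so that $\beta\le0.1$. Averaging (20) at level $i-1$ over the seed gives

$$I_{c/(c+n)}(\pi,n)\le1.1\,k^{i-1}+k^{2i}\big(k^{-1}k^{-i}+k^{-i-1}\big)=3.1\,k^{i-1}\le\frac{5V(c)}k.\qquad∎$$

## C Evaluation Details

**Nonlinear Regression.** Completing the square gives $Q_{\mu,\xi}=\mathrm N(\mathbb E_\mu f,1)$ and $U=\frac12\operatorname{Var}_\mu f$. Suppose the range of $f$ has length at most $\Delta$. At $x=\mathbb E_\mu f+z$, the log-likelihood varies over $\theta$ by at most $\Delta(|z|+\Delta)$. Hoeffding's lemma and (18) give, uniformly in $\mu$ and $\xi$ as $s\to\infty$,

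$$U-\Gamma_s\le\log\mathbb E_{z\sim\mathrm N(0,1)}\exp\frac{\Delta^2(|z|+\Delta)^2}{8s}=O(1/s).$$

For the maximum-variance rule, apply Lemma 2 with $v_t=V(c)-O(1/t)$ for large $t$ and $v_t=0$ otherwise.

**Noisy Threshold Search.** With $y=\mu([0,\xi])$,

$$U(\mu,\xi)=-\log\big(\varepsilon^y(1-\varepsilon)^{1-y}+\varepsilon^{1-y}(1-\varepsilon)^y\big)\le u_\varepsilon,$$

with equality at $y=1/2$. So $U^\star(\mu)=u_\varepsilon$ for every $\mu\ll p$, and $V(c)=cu_\varepsilon$.

For a non-adaptive design, some open interval of length $1/\lceil c\rceil$ contains at most $n/\lceil c\rceil$ design points. Let $\mu$ be uniform on that interval. Designs outside it have $U(\mu,\xi)=0$. The equality in (5) and the first inequality in (6) give $I_{\alpha_n}\le(1+c/n)\log\lceil c\rceil+u_\varepsilon$.

**The Well-Specified Case.** Let $n=m^2$ with $m$ large. The parameter consists of a uniform address $J\in\{1,\dots,m\}$ and independent fair bits $T_1,\dots,T_n,T'_1,\dots,T'_n$. Design $(j,i)$ returns $\mathbf 1\{J=j\}T_i$, flipped with probability $1/4$. Decoy $i$ returns $T_i'$ through a binary symmetric channel of capacity $2/m$. All likelihood ratios are at most $3$.

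As long as only decoys have been used, design $(j,i)$ has Shannon information at most $\frac1{2m}D(\mathrm{Ber}(3/4)\|\mathrm{Ber}(1/4))<2/m$. An unused decoy is always available, so the myopic policy uses only decoys and gains at most $2n/m$.

Another policy tests each address with $O(\log m)$ fresh bits $T_i$. It sees outcomes of mean $1/2$ at $J$ and of mean $1/4$ elsewhere, so it finds $J$ with probability at least $1/2$ in $O(m\log m)$ steps. It then queries fresh bits at that address and gains $\Omega(n)$. The ratio of the two gains is $O(1/m)=O(n^{-1/2})$.
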